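# The superlinear rate of the BFGS method with and without constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case rate of superlinear convergence of the classical BFGS method. Consider a strongly convex function on $\mathbb R^n$ with Lipschitz gradient and Hessian, and a backtracking or Wolfe line search that tries the unit step first. From any starting point, the relative objective gap after $k$ iterations is at most $\exp(-ck^2/n)$ once $k$ passes an explicit threshold, where $c$ depends only on the line search parameters. Earlier explicit bounds for this method have the form $(K/k)^k$. When a convex term or a convex constraint is added and backtracking is used, we prove the bound $(K/k)^{2k}$. Quadratic examples show that both rates are sharp up to the constants, so constraints change the order of the rate. We also obtain a local estimate for monotone generalized equations in Hilbert space, assuming a Lipschitz derivative that is self-adjoint and positive definite at the solution, and a compact initial error.

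**Key words.** BFGS method, Dennis–Moré condition, superlinear convergence, generalized equation, variational inequality.

---

The BFGS method for the generalized equation $f(x)+F(x)\ni0$ is the iteration

$$f(x_k)+B_k(x_{k+1}-x_k)+F(x_{k+1})\ni0,\qquad k=0,1,\dots,\tag{1}$$

combined with the update

$$B_{k+1}=B_k-\frac{B_ks_k(B_ks_k)^T}{\langle B_ks_k,s_k\rangle}+\frac{y_ky_k^T}{\langle y_k,s_k\rangle},\tag{2}$$

where $s_k=x_{k+1}-x_k$ and $y_k=f(x_{k+1})-f(x_k)$. Let $\bar x$ be a solution and put $e_k=x_k-\bar x$, $A=Df(\bar x)$ and $E_k=B_k-A$. For equations with nonsingular $A$, Dennis and Moré [1] showed that a sequence of iterates converging to $\bar x$ does so q-superlinearly exactly when $\|E_ks_k\|=o(\|s_k\|)$. Dontchev [2] proved that this condition is sufficient for strongly subregular generalized equations; see also [3, 4]. These theorems do not say how fast the convergence is.

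For the minimization of a smooth strongly convex function, explicit local rates were found by Rodomanov and Nesterov [5] and by Jin and Mokhtari [6]. Global versions are in [7, 8], and linear equality constraints are treated in [9]. In terms of the objective gap $\Delta_k$, these estimates have the form $\Delta_k\le(K/k)^k\Delta_0$. Rates with $k^2$ in the exponent have been proved for greedy and randomized variants, which replace $s_k$ in (2) by other directions and use second derivatives [10, 11, 12]. With exact line searches and no constraints there is a separate asymptotic theory of convergence orders and of the ratios $\|e_{k+1}\|/\|e_k\|$ [13, 14, 15]. For compact initial errors in Hilbert space see [16], and [17] for conjugate gradients.

We find the true order of the rate. Let $\kappa$ be the condition number, and let $N$ be the measure of nonlinearity defined in Theorem 2, which is zero for quadratic functions. In $\mathbb R^n$, under the assumptions of that theorem, we prove the following.

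- Without constraints, $\Delta_k\le\exp(-ck^2/n)\Delta_0$ for $k\ge C(n\ln\kappa+N)$ (Theorem 3). The unmodified method therefore has the rate of the variants in [11, 12], using gradients only.
- With convex constraints, $\Delta_k\le\big(C(n\ln\kappa+N)/k\big)^{2k}\Delta_0$ for all $k\ge1$ (Theorem 2).
- Both rates are attained, up to the constants, with quadratic objective functions (Theorems 4 and 5).

Our starting point is the quantity $\langle e_{k+1},E_ks_k\rangle$, which appears in a necessary condition at the end of [2]. When $F$ is monotone, the next step is controlled by the analogous bilinear expression $\langle s_{k+1},E_ks_k\rangle$. After normalization this expression turns out to be summable, whereas the classical argument shows only that $\|E_ks_k\|/\|s_k\|$ is square summable. When $F=0$, the direction of the next step is also prescribed, and this gives the second, larger gain. The use of traces and determinants goes back to Powell [18] and to Byrd and Nocedal [19], and logarithmic determinants are central in [5]. The eigenvalues of the error matrices were studied by Ge and Powell [20].

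In what follows $X$ is a real Hilbert space, $xy^T$ is the operator $z\mapsto\langle y,z\rangle x$, and $B[x]=\langle Bx,x\rangle$. We write $\preceq$ for the order of quadratic forms. An operator is called positive definite if it is bounded, self-adjoint and bounded below by a positive multiple of $I$. The method stops if it reaches $\bar x$.

We always assume that $A$ and $B_0$ are positive definite and that $B_0-A$ is compact. We do not assume that $B_0$ is close to $A$. Let $\sigma_1\ge\sigma_2\ge\dots$ be the nonzero numbers $|\ln\lambda|$, where $\lambda$ runs over the eigenvalues of $A^{-1}B_0$ with multiplicity, followed by zeros if there are finitely many. Put

$$\Lambda_k=\sigma_1+\dots+\sigma_k,\qquad\Lambda=\sup_k\Lambda_k .$$

Compactness gives $\Lambda_k=o(k)$. The substitution $x\mapsto A^{1/2}x$ preserves (1), (2) and monotonicity, and turns $\|x\|_A=A[x]^{1/2}$ into the norm of the space. It allows us to take $A=I$ in the proofs.

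We begin with a consequence of monotonicity, stated for steps of any length.

**Lemma (two consecutive steps).** *Let $F$ be monotone and let $f(x_i)+B_id_i+F(x_i+d_i)\ni0$ for $i=j,j+1$. Suppose that $s_j=t_jd_j$ with $t_j>0$ and that $B_{j+1}s_j=y_j$. Then $h=d_{j+1}-(1-t_j)d_j$ satisfies*

$$B_{j+1}[h]\le\langle h,(B_j-B_{j+1})d_j\rangle.\tag{3}$$

**Proof.** The points $x_{j+1}+d_{j+1}$ and $x_j+d_j$ differ by $h$. The corresponding values of $F$ differ by

$$-y_j-B_{j+1}d_{j+1}+B_jd_j=-B_{j+1}h+(B_j-B_{j+1})d_j.$$

The inner product of these two differences is nonnegative. $\square$

The next proposition concerns the update alone. The pairs $(s_j,y_j)$ need not come from any iteration.

**Proposition (a bilinear Dennis–Moré estimate).** *Let $A=I$. Let $B_1,\dots,B_k$ be generated by (2) from pairs with $s_j\ne0$ and $y_j=J_js_j$, where $J_j$ is self-adjoint and*

$$e^{-\eta_j}I\preceq J_j\preceq e^{\eta_j}I.$$

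*Put $u_j=s_j/\|s_j\|$ for $j<k$, let $u_k$ be any unit vector, and let $S\ge\Lambda_{k+1}+4\sum_{j<k}\eta_j$. Then there are $a_0,\dots,a_k\ge0$ with $\sum_ja_j\le S$ such that*

$$e^{-a_j}\le B_j[u_j]\le e^{a_j}\qquad(j\le k),\tag{4}$$

$$|\langle u_{j+1},E_ju_j\rangle|\le e^{a_j+a_{j+1}/2}\big(\tfrac52a_j+\tfrac12a_{j+1}\big)\qquad(j<k).\tag{5}$$

*Moreover, $e^{-S}I\preceq B_k\preceq e^SI$. If $X=\mathbb R^n$, the eigenvalues of $B_k$ satisfy*

$$\sum_i|\ln\lambda_i(B_k)|\le\Lambda+4\sum_{j<k}\eta_j.\tag{6}$$

**Proof.** Denote by $\mathcal U_jB$ the result of updating a positive definite $B$ with the pair $(s_j,y_j)$. We use the well-known formula

$$(\mathcal U_jB)[x]=\min_{\xi\in\mathbb R}B[x-\xi u_j]+\frac{\langle y_j,x\rangle^2}{\langle y_j,s_j\rangle}.\tag{7}$$

It shows that $\mathcal U_j$ preserves positive definiteness and the order $\preceq$. It also shows that $\mathcal U_j$ commutes with the restriction of forms to a subspace containing $u_j$. We may therefore compress all operators to $\operatorname{span}\{u_0,\dots,u_k\}$ and project the $y_j$ onto it. By the min-max principle, the eigenvalues of the compressed $B_0$ satisfy $\sum|\ln\lambda|\le\Lambda_{k+1}$.

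We construct positive definite $P_j,Q_j$ such that

$$P_j\preceq B_j\preceq Q_j,\qquad P_j\preceq I\preceq Q_j,\tag{8}$$

and we put

$$\Phi_j=\ln\det Q_j-\ln\det P_j,\qquad a_j=\ln\frac{Q_j[u_j]}{P_j[u_j]}.$$

Start with $P_0=\min(B_0,1)$ and $Q_0=\max(B_0,1)$, in the sense of functional calculus. Then $\Phi_0\le\Lambda_{k+1}$.

Given $P_j$ and $Q_j$, let $P'=\mathcal U_jP_j$, $Q'=\mathcal U_jQ_j$ and $Y=\mathcal U_jI$. Both $B_{j+1}$ and $Y$ lie between $P'$ and $Q'$. Since $\det\mathcal U_jB=\det B\cdot\langle y_j,s_j\rangle/B[s_j]$, we have

$$\ln\det Q'-\ln\det P'=\Phi_j-a_j.$$

The operator $Y-I$ is a difference of two positive semidefinite operators of rank one. Hence $Y$ has at most one eigenvalue on each side of $1$. From (7), $\mathcal U_jJ_j=J_j$ and $e^{-\eta_j}J_j\preceq I\preceq e^{\eta_j}J_j$ we obtain $e^{-\eta_j}J_j\preceq Y\preceq e^{\eta_j}J_j$, and so

$$e^{-2\eta_j}I\preceq\mathcal U_jI\preceq e^{2\eta_j}I.\tag{9}$$

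Using positive parts, define

$$Q_{j+1}=Q'+(I-Y)_+,\qquad P_{j+1}^{-1}=P'^{-1}+(I-Y^{-1})_+.$$

Then (8) holds for $j+1$. If $(I-Y)_+=(1-\lambda)zz^T$, with $z$ a unit eigenvector of $Y$, then $Q'^{-1}\preceq Y^{-1}$ gives

$$\frac{\det Q_{j+1}}{\det Q'}=1+(1-\lambda)Q'^{-1}[z]\le\frac1\lambda\le e^{2\eta_j}.$$

The same argument applied to the inverses gives $\det P'/\det P_{j+1}\le e^{2\eta_j}$. Thus

$$\Phi_{j+1}\le\Phi_j-a_j+4\eta_j.$$

Also $a_k\le\Phi_k$, because all eigenvalues of $P_k^{-1}Q_k$ are at least $1$. Hence $\sum_ja_j\le S$, and (4) follows from (8).

To prove (5), let $D_j=Q_j-P_j$. By (8), $-D_j\preceq E_j\preceq D_j$. Polarization then gives $|\langle x,E_jx'\rangle|^2\le D_j[x]D_j[x']$ for all $x,x'$. Furthermore, $Q_j[u_j]\le e^{a_j}$ and $D_j[u_j]\le a_je^{a_j}$.

Let $\xi$ minimize $Q_j[u_{j+1}-\xi u_j]$. Put $w=u_{j+1}-\xi u_j$ and $\gamma=\langle y_j,u_{j+1}\rangle^2/\langle y_j,s_j\rangle$. By (7),

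$$Q_{j+1}[u_{j+1}]\ge Q_j[w]+\gamma,\qquad P_{j+1}[u_{j+1}]\le P_j[w]+\gamma.$$

Subtracting gives $D_j[w]\le a_{j+1}e^{a_{j+1}}$. The first inequality also gives $\|w\|^2\le e^{a_{j+1}}$, so that $|\xi|\le2e^{a_{j+1}/2}$. Therefore

$$|\langle u_{j+1},E_ju_j\rangle|\le\sqrt{D_j[w]D_j[u_j]}+|\xi|D_j[u_j]\le e^{a_j+a_{j+1}/2}\big(\sqrt{a_ja_{j+1}}+2a_j\big),$$

which implies (5).

The two-sided bound on $B_k$ follows from (4), since $u_k$ is arbitrary. For (6), carry out the construction in all of $\mathbb R^n$. Then $\Phi_0=\Lambda$, and by (8) the left side of (6) is at most $\Phi_k$. $\square$

Suppose that the lemma and the proposition both apply, with $u_j=d_j/\|d_j\|$, and write $r_j=\|d_{j+1}\|/\|d_j\|$. We have

$$(B_j-B_{j+1})u_j=E_ju_j+(I-J_j)u_j,\qquad\|I-J_j\|\le\eta_je^{\eta_j}.\tag{10}$$

If $t_j=1$, then $h=d_{j+1}$, and (3), (4), (5) and (10) give

$$r_j\le\exp\big(a_j+\tfrac32a_{j+1}+\eta_j\big)\big(\tfrac52a_j+\tfrac12a_{j+1}+\eta_j\big).\tag{11}$$

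This yields our first result. The average reduction factor over $k$ steps is governed by the arithmetic mean of the leading $\sigma_i$.

**Theorem 1 (BFGS for generalized equations).** *Let $F$ be maximal monotone, and let $f$ be Fréchet differentiable near the solution $\bar x$, with $\|Df(x)-A\|\le M\|x-\bar x\|$. Let $A$ and $B_0$ be positive definite with $B_0-A$ compact. Fix $\varepsilon>0$ and put $S_k=\Lambda_{k+1}+\varepsilon$. Then for every $x_0$ sufficiently close to $\bar x$ the method (1), (2) is well defined and*

$$\|e_k\|_A\le13\,e^{6S_k}\Big(\frac{4S_k}{k}\Big)^k\|e_0\|_A\qquad(k\ge1).\tag{12}$$

*If $\Lambda<\infty$, as is the case in finite dimensions, and the method does not stop, then*

$$\sum_k\frac{\|e_{k+1}\|}{\|e_k\|}<\infty.\tag{13}$$

**Proof.** Take $A=I$, adjusting $M$. Let $\beta_k$ be the factor multiplying $\|e_0\|$ in (12), with $\beta_0=1$, and let $c_k=4e^{2S_k}\beta_k$. Since $S_k=o(k)$, the $c_k$ are summable.

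Choose $\|e_0\|$ so small that $8M\|e_0\|\sum_kc_k\le\varepsilon$. We also require that the assumptions on $f$, together with $M\|x-\bar x\|\le\frac12$, hold on the ball $U$ of radius $\|e_0\|\sup_kc_k$ about $\bar x$. Put $\eta_j=2Mc_j\|e_0\|$.

Assume inductively that $x_0,\dots,x_k\in U$ and that the pairs with $j<k$ satisfy the hypothesis of the proposition. Then $B_k$ is positive definite, so (1) has a unique solution $x_{k+1}$. Monotonicity gives

$$\langle e_k+s_k,\;f(x_k)-f(\bar x)+B_ks_k\rangle\le0,$$

and hence $\frac12\|e_k\|^2+e^{-S_k}\|s_k\|^2\le\frac52e^{S_k}\|e_k\|\|s_k\|$. Thus

$$\|e_k\|\le5e^{S_k}\|s_k\|,\qquad\|s_k\|\le\tfrac52e^{2S_k}\|e_k\|.\tag{14}$$

Summed over $j<k$, the exponents in (11) give at most $3S_k$, and the last factors give at most $4S_k$. By the inequality of arithmetic and geometric means, for $k\ge1$,

$$\|s_k\|\le e^{3S_k}(4S_k/k)^k\|s_0\|,\qquad\sum_{j<k}r_j\le4S_ke^{3S_k}.\tag{15}$$

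Combining this with (14) proves (12) for the index $k$.

By (12) and (14), both $x_k$ and $x_{k+1}$ lie within $c_k\|e_0\|$ of $\bar x$. Therefore $\|y_k-s_k\|\le\frac12\eta_k\|s_k\|$, where $\eta_k\le1$. A suitable multiple of a reflection gives a self-adjoint $R$ with $Rs_k=y_k-s_k$ and $\|R\|\le\frac12\eta_k$. The choice $J_k=I+R$ completes the induction.

Finally, if $\Lambda<\infty$, then the $S_k$ are bounded, and (13) follows from (14) and (15). $\square$

We now turn to global estimates for the problem

$$\text{minimize }\ \varphi(x)=g(x)+\psi(x).\tag{16}$$

Here $\psi$ is proper, convex and lower semicontinuous, for example the indicator function of a closed convex set. We take $f=\nabla g$, $F=\partial\psi$ and $x_0\in\operatorname{dom}\psi$, and write $\Delta_k=\varphi(x_k)-\varphi(\bar x)$.

The direction $d_k$ solves $\nabla g(x_k)+B_kd_k+\partial\psi(x_k+d_k)\ni0$. We set $x_{k+1}=x_k+t_kd_k$ and update $B_k$ by (2). The subgradient inequality gives

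$$\delta_k:=\langle\nabla g(x_k),d_k\rangle+\psi(x_k+d_k)-\psi(x_k)\le-B_k[d_k].$$

Fix $0<\alpha<\frac12$ and $\alpha<\beta<1$. The Armijo condition is $\varphi(x_k+td_k)\le\varphi(x_k)+\alpha t\delta_k$. We allow either of the two usual rules.

- *Backtracking:* $t_k$ is the first of $1,\frac12,\frac14,\dots$ that satis the Armijo condition.
- *Wolfe rule, for $\psi=0$:* $t_k>0$ satisfies the Armijo condition and $\langle y_k,d_k\rangle\ge(1-\beta)B_k[d_k]$, and $t_k=1$ whenever the unit step satisfies both.

From now on, $c$ and $C$ denote positive constants that depend at most on $\alpha$ and $\beta$ and may change from line to line.

**Theorem 2 (global rate with constraints).** *Let $g$ be twice continuously differentiable on $X$, and suppose that, with $\mu>0$ and for all $x$,*

$$\mu I\preceq\nabla^2g(x)\preceq LI,\qquad\|\nabla^2g(x)-A\|\le M\|x-\bar x\|.$$

*Let $\mu I\preceq B_0\preceq LI$, with $B_0-A$ compact. Put $\kappa=L/\mu$ and $N=M\mu^{-3/2}\sum_{j\ge0}\sqrt{2\Delta_j}$. Then, with either line search,*

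$$\Delta_k\le\Big(C\,\frac{\Lambda_k+N}{k}\Big)^{2k}\Delta_0\qquad(k\ge1),\tag{17}$$

*and $N\le C\kappa^3M\mu^{-3/2}\sqrt{\Delta_0}$. For the Wolfe rule with $B_0=LI$, the factor $\kappa^3$ can be replaced by $\kappa$.*

Any positive definite $B_0$ satisfies the two-sided bound after $\mu$ and $L$ are adjusted. In $\mathbb R^n$ we have $\Lambda\le n\ln\kappa$.

**Proof.** We first bound $N$ by the trace and determinant argument of [18, 19], working in the original norm. Adding the strong convexity inequality for $g$ at $x_j$ to the subgradient inequality for $\psi$ at $x_j+d_j$ gives

$$\Delta_j\le-\delta_j-\langle B_jd_j,e_j\rangle-\frac\mu2\|e_j\|^2\le-\delta_j+\frac{\|B_jd_j\|^2}{2\mu}.$$

Let $p_j=\|B_jd_j\|^2/B_j[d_j]$ and $q_j=B_j[d_j]/\|d_j\|^2\le p_j$. The Armijo condition now yields

$$\Delta_{j+1}\le\Big(1-\frac{\alpha\mu t_j}{L+p_j}\Big)\Delta_j.$$

Take traces in (2) on $\operatorname{span}\{s_j,B_js_j:j<k\}$. Since $\|y_j\|^2\le L\langle y_j,s_j\rangle$, we get $\sum_{j<k}p_j\le3kL$. Two applications of the inequality of means then give

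$$\Delta_k\le\Delta_0\exp\Big(-\frac{\alpha k}{4\kappa}\Big(\prod_{j<k}t_j\Big)^{1/k}\Big).$$

On $\operatorname{span}\{s_j:j<k\}$, of dimension $m\le k$, we have $\operatorname{tr}B_k\le(m+k)L$ and hence $\det B_k\le L^me^k$. With determinants taken on this subspace,

$$\prod_{j<k}\frac{B_j[s_j]}{\langle y_j,s_j\rangle}=\frac{\det B_0}{\det B_k}\ge e^{-k}\frac{\det B_0}{L^m}.$$

In particular, $\prod_{j<k}q_j\ge(\mu/(e\kappa))^k$.

Backtracking gives $t_j\ge\frac12\min(1,q_j/L)$. The Wolfe rule gives $t_j\ge(1-\beta)B_j[s_j]/\langle y_j,s_j\rangle$. In both cases $t_j\ge cq_j/(L+p_j)$, so the geometric mean of the $t_j$ is at least $c\kappa^{-2}$. For the Wolfe rule with $B_0=LI$ it is at least $c$. Summing the resulting geometric series proves the bounds on $N$.

Now let $\eta_j=M\mu^{-3/2}\sqrt{2\Delta_j}$. On the convex set $\Omega_j=\{\varphi\le\varphi(x_j)\}$ we have $\|x-\bar x\|\le\sqrt{2\Delta_j/\mu}$, and therefore

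$$e^{-\eta_j}A\preceq\nabla^2g(x)\preceq e^{\eta_j}A.$$

Pass to the variables in which $A=I$, and fix $k$ with $\Delta_k>0$. The proposition applies with $J_j=\int_0^1\nabla^2g(x_j+ts_j)\,dt$, $u_j=d_j/\|d_j\|$ and

$$S=\Lambda_{k+1}+4N\le4(\Lambda_k+N).$$

For $t\in[0,1]$ with $x_j+td_j\in\Omega_j$, convexity of $\psi$ and (4) give

$$\varphi(x_j+td_j)-\varphi(x_j)\le t\delta_j\Big(1-\frac t2e^{a_j+\eta_j}\Big).\tag{18}$$

The function $\varphi$ is continuous on $[x_j,x_j+d_j]$ and initially decreases. By (18), the segment cannot leave $\Omega_j$ while $t<2e^{-a_j-\eta_j}$. Hence (18) holds for all $t\le\min(1,2e^{-a_j-\eta_j})$.

Let $c_0=\min\{\ln(2-2\alpha),-\ln(1-\beta)\}$. If $a_j+\eta_j\le c_0$, then the unit step satisfies the Armijo condition by (18). It also satisfies $\langle y_j,d_j\rangle\ge e^{-a_j-\eta_j}B_j[d_j]\ge(1-\beta)B_j[d_j]$. Thus

$$t_j\ne1\ \Longrightarrow\ a_j+\eta_j>c_0.\tag{19}$$

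Taking $j=0$ and $t=e^{-a_0-\eta_0}$ in (18) gives

$$\|d_0\|^2\le2e^{3S}\Delta_0.\tag{20}$$

We also have $t_j\le2e^{a_j+\eta_j}$. This is clear for backtracking. For the Wolfe rule it follows from

$$0\ge g(x_{j+1})-g(x_j)\ge-t_jB_j[d_j]+\tfrac12t_j^2e^{-\eta_j}\|d_j\|^2.$$

Put $b_j=a_j+a_{j+1}+\eta_j$, so that $\sum_{j<k}b_j\le3S$. We claim that

$$r_j\le Cb_je^{Cb_j}\qquad(j<k).\tag{21}$$

For $t_j=1$ this follows from (11). Otherwise $b_j>c_0$, and it is enough to prove $r_j\le Ce^{Cb_j}$.

By (4), (5) and (10), the inner products of $(B_j-B_{j+1})u_j$ with $u_j$ and with $u_{j+1}$ are bounded in absolute value by some $K=Ce^{Cb_j}$. The same bound holds for $|1-t_j|$ and for $B_{j+1}[u_j]=J_j[u_j]$. Since $d_{j+1}=h+(1-t_j)d_j$, inequality (3) gives

$$e^{-a_{j+1}}r_j^2\le\frac{2B_{j+1}[h]}{\|d_j\|^2}+2(1-t_j)^2B_{j+1}[u_j]\le2Kr_j+2K^2+2K^3.$$

This proves (21). Consequently $\|d_j\|\le e^{CS}(CS/j)^j\|d_0\|$ for $1\le j\le k$.

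If $j<k$ and $t_j=1$, then $(J_j-B_j)d_j\in\partial\varphi(x_{j+1})$. Strong convexity on $\Omega_j$ gives

$$\Delta_{j+1}\le\tfrac12e^{\eta_j}\|(J_j-B_j)d_j\|^2\le2S^2e^{3S}\|d_j\|^2.$$

Writing $i=j+1$ and using (20), we obtain

$$\Delta_i\le e^{CS}(CS/i)^{2i}\Delta_0.\tag{22}$$

If $S=0$, this gives $\Delta_1=0$. If $k<4S/c_0$, then (17) follows from $\Delta_k\le\Delta_0$.

In the remaining case, (19) shows that at most $2S/c_0\le k/2$ of the first $k$ steps are not unit steps. So (22) holds for some $i\le k$ with $k-i\le2S/c_0$ and $i\ge k/2$. Since $S\le k$, we conclude that

$$\Delta_k\le\Delta_i\le C^k(S/k)^{2k}(k/S)^{4S/c_0}\Delta_0.$$

Finally $(k/S)^S\le e^k$, which proves (17). $\square$

So far we have used only the inequality (3). Without constraints we also know the direction of the next step. We show that it forces the update to reduce those eigenvalues of the error that are responsible for slow progress.

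**Theorem 3 (global rate without constraints).** *Under the assumptions of Theorem 2, let $X=\mathbb R^n$ and $\psi=0$. Then, with either line search,*

$$\Delta_k\le\exp(-ck^2/n)\,\Delta_0\qquad\text{for all }k\ge C(\Lambda+N).\tag{23}$$

*In particular, for $0<\epsilon\le\frac12$, the accuracy $\Delta_k\le\epsilon\Delta_0$ is reached within*

$$C\big(n\ln\kappa+N+\sqrt{n\ln(1/\epsilon)}\big)$$

*iterations.*

**Proof.** We keep the notation of the preceding proof, with $A=I$ and now $S=\Lambda+4N$. Let $H_j=B_j^{-1}$ and $G_j=H_j-I$.

When discussing one iteration we omit the index $j$ and write $+$ for $j+1$. We also divide $s_j$, $y_j$ and $d_{j+1}$ by $\|s_j\|$, so that $s=u$. Put

$$m=\langle y,u\rangle,\qquad q=B[u],\qquad w=Hy-u,\qquad T=I-yu^T/m.$$

The inverse form of (2) is

$$H_+=T^THT+\frac{uu^T}{m}=H-\frac{wu^T+uw^T}{m}+\frac{\langle w,y\rangle}{m^2}uu^T.\tag{24}$$

After a unit step, the scaled new gradient is $y-Bu$. We have $Ty=0$, $T^Tu=0$ and $TBu=Bu-(q/m)y$. Hence

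$$d_+=-u+H_+Bu=-\frac qmw+\zeta u,\qquad\zeta=\frac{qH[y]}{m^2}-1.\tag{25}$$

Moreover $H[TBu]=q\zeta$, and (24) gives $B_+[d_+]=H_+[y-Bu]\ge H[TBu]$. Thus

$$0\le\zeta\le B_+[d_+]/q.\tag{26}$$

We next introduce a potential. Fix $\rho\in(0,1]$ and define

$$W(Z)=\det(I+Z^TZ/\rho^2),\qquad z_j=(I+G_j^2/\rho^2)^{-1}u_j,\qquad\phi_j=1-\langle z_j,u_j\rangle.$$

Diagonalizing $G_j$ shows that

$$\|z_j\|\le1,\qquad\|u_j-z_j\|^2+\|G_jz_j\|^2/\rho^2=\phi_j.\tag{27}$$

We claim that, for any step length and $\eta_j\le1$,

$$\ln W(G_{j+1})\le\ln W(G_j)-\phi_j+C\eta_j/\rho.\tag{28}$$

By (24), $G_+=T^TGT+R$, where $R=(\mathcal U_jI)^{-1}-I$. This matrix has rank at most two. By (9), $\|R\|\le e^{2\eta}-1$ and $T^TT\preceq I+R\preceq e^{2\eta}I$.

Since $T$ is the identity on $u^\perp$, at most one of its singular values exceeds $1$. All exterior powers of $T$ therefore have norm at most $e^\eta$. Let $\Pi=I-uu^T$, so that $T=\Pi T$. The expansion $W(Z)=\sum_{p=0}^n\rho^{-2p}\|\wedge^pZ\|_{\rm F}^2$ in Frobenius norms gives

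$$W(T^TGT)\le e^{4\eta}W(G\Pi)=e^{4\eta}(1-\phi)W(G).$$

The equality is Cramer's rule for the compression of $I+G^2/\rho^2$ to $u^\perp$.

For symmetric $Z$ we have $W(Z)=|\det(I+\mathrm iZ/\rho)|^2$. Hence

$$W(Z+R)=W(Z)\,\big|\det\big(I+\mathrm i(\rho I+\mathrm iZ)^{-1}R\big)\big|^2\le W(Z)(1+\|R\|/\rho)^4.$$

Taking $Z=T^TGT$ proves (28).

We now show that there is $\varepsilon\in(0,c_0)$, depending only on $\alpha$ and $\beta$, such that

$$b_j\le\varepsilon,\quad\eta_j\le\varepsilon\rho,\quad\phi_j,\phi_{j+1}\le\varepsilon^2\quad\Longrightarrow\quad r_j\le\rho.\tag{29}$$

Under these conditions $t_j=1$ by (19), and $r=r_j\le C\varepsilon$ by (21). The numbers $q$, $m$ and $B_+[u_+]$ lie in $[e^{-\varepsilon},e^\varepsilon]$. By (26), $\zeta\le Cr^2$. Then (25) and (24) give

$$\|w+ru_+\|\le C\varepsilon r,\qquad\|G_+-G\|\le Cr.$$

Also $Gy=w+u-y$ and $\|u-y\|\le2\varepsilon\rho$. Using (27), we obtain

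$$|\langle z_+,Gy\rangle|\ge r-C\varepsilon(r+\rho).$$

On the other hand, the symmetry of $G$ gives

$$|\langle z_+,Gy\rangle|\le\|Gz\|+\|Gz_+\|\,\|y-z\|\le\varepsilon\rho+3\varepsilon(\varepsilon\rho+Cr).$$

Thus $r\le C\varepsilon(r+\rho)$, and (29) holds when $\varepsilon$ is small. Fix such an $\varepsilon$.

It remains to count the iterations to which (29) applies. Suppose that $k\ge C_1(S+n)$, where $C_1$ will be taken large in terms of $\alpha$ and $\beta$. Choose

$$\rho=\exp\big(-\varepsilon^2k/(32n)\big)\ge e^{-k},\qquad j_0=\lceil k/2\rceil.$$

By (17), $\eta_j\le\eta_0(CS/j)^j$, and $\eta_0\le S\le k$. For large $C_1$, therefore,

$$\eta_j/\rho\le e^{-k}\le\varepsilon\qquad(j_0\le j\le k).$$

Each eigenvalue $\lambda$ of $H_{j_0}$ satisfies $1+(\lambda-1)^2/\rho^2\le2\max(1,\lambda)^2/\rho^2$. By (6),

$$\ln W(G_{j_0})\le2n\ln(1/\rho)+n+2S.$$

Since $W\ge1$, summing (28) gives

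$$\sum_{j=j_0}^k\phi_j\le\frac{\varepsilon^2k}{16}+n+2S+C.$$

The number of $j\in[j_0,k-1]$ that violate a hypothesis of (29) is thus at most

$$\frac{3S}{\varepsilon}+\frac k8+\frac{2(n+2S+C)}{\varepsilon^2}.$$

For large $C_1$, at least $k/4$ of the ratios $r_j$ with $j<k$ are consequently at most $\rho$. By (21), the product of all the others is at most $e^{CS}$. Using $\Delta_k\le\frac12e^{\eta_k}\|B_kd_k\|^2$ and (20), we conclude that

$$\Delta_k\le e^{CS}\rho^{k/2}\Delta_0=\exp\Big(CS-\frac{\varepsilon^2k^2}{64n}\Big)\Delta_0.$$

Since $S\le k^2/(C_1n)$, this gives the bound in (23) when $C_1$ is large.

Finally, suppose that $2C_1S\le k<C_1(S+n)$. Then $k<2C_1n$, and (17) gives $\Delta_k\le e^{-k}\Delta_0\le e^{-k^2/(2C_1n)}\Delta_0$. $\square$

The next theorem shows that Theorem 3 does not extend to constrained problems, and that (17) and (13) cannot be improved.

**Theorem 4 (sharpness with constraints).** *In both statements below $A=I$, and backtracking accepts every unit step.*

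*(a) Let $B_0\succeq I$ be any matrix on $\mathbb R^n$ for which $1$ is an eigenvalue of multiplicity at least two. For every $k$ with $0<\Lambda_k\le3k$ there are a polytope $\mathcal C$, a vector $p$ and a point $x_0\in\mathcal C$ such that the BFGS method for minimizing $\frac12\|x\|^2-\langle p,x\rangle$ over $\mathcal C$ satisfies*

$$\Delta_k\ge(c\Lambda_k/k)^{2k}\Delta_0>0.$$

*(b) For every summable sequence $\gamma_j>0$ there are a finite convex function $\psi$ on $\mathbb R^2$, a positive definite $B_0$ and a point $x_0$ such that the method for minimizing $\frac12\|x\|^2+\psi(x)$ does not stop and satisfies $\|e_{j+1}\|\ge\gamma_j\|e_j\|$ for all large $j$.*

For $n\ge3$ and $B_0=\operatorname{diag}(\kappa,\dots,\kappa,1,1)$, part (a) gives the lower bound $(cn\ln\kappa/k)^{2k}\Delta_0$ whenever $k\ge n\max(1,\ln\kappa)$.

**Proof.** We first choose the directions of the steps, and then build a problem that produces them. Here $y_j=s_j$, so the update depends only on the line spanned by $s_j$. If $u_j$ is a unit vector on that line, (7) becomes

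$$E_{j+1}[x]=\min_\xi\big\{E_j[x-\xi u_j]+(\xi-\langle u_j,x\rangle)^2\big\}.\tag{30}$$

Thus $E_0\succeq0$ implies $E_j\succeq0$ for all $j$. Unit steps then decrease $\varphi$ by at least $-\delta_j/2$ and are accepted. Also $E_{j+1}u_j=0$.

Work in $\mathbb R^m$, with $E_0\succeq0$ and a unit vector $u_{-1}\in\ker E_0$. Let numbers $\tau_j\in(0,1]$ be given, with $\frac12\le\tau_{j+1}/\tau_j\le2$.

Suppose that the largest eigenvalue $\lambda$ of $E_j$ is at least $2\tau_j$. Take a corresponding unit eigenvector $w$. It is orthogonal to $u_{j-1}$, and for $j\ge1$ we choose its sign so that $\langle w,E_{j-1}u_{j-1}\rangle\ge0$. Set

$$u_j=\sqrt{1-\tau_j/\lambda}\;u_{j-1}+\sqrt{\tau_j/\lambda}\;w.$$

For as long as this construction continues,

$$E_j[u_j]=\tau_j,\qquad\langle u_{j+1},E_ju_j\rangle\ge\tau_j/2.\tag{31}$$

Since $E_j$ is singular and $\det B_{j+1}=\det B_j/(1+\tau_j)$, we also have

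$$(m-1)\|E_j\|\ge\ln\det B_j\ge\ln\det B_0-\sum_{i<j}\tau_i.\tag{32}$$

In case (a), use the subspace $Z$ spanned by eigenvectors for the $\min(k,n-2)$ largest eigenvalues of $B_0$ and by one further eigenvector for the eigenvalue $1$. Take $\tau_j=\Lambda_k/(3k)$. By (32), the construction gives $u_0,\dots,u_k$.

In case (b), take $m=2$,

$$\tau_j=\min\Big(1,\;300\sum_i2^{-|i-j|}\gamma_i\Big),\qquad B_0=\operatorname{diag}\Big(1,\exp\Big(2\sum_j\tau_j\Big)\Big).$$

By (32), the construction never ends.

We claim that $E_j[u_i]^{1/2}\le4^{|i-j|}\sqrt{\tau_j}$. Fix $i$ and put $\omega_j=E_j[u_i]^{1/2}$, so that $\omega_i=\sqrt{\tau_i}$. Use (30) with $x=u_i$. The choice $\xi=\langle u_j,u_i\rangle$ gives $\omega_{j+1}\le\omega_j+\sqrt{\tau_j}$. The minimizing $\xi$ satisfies $|\xi|\le1+\omega_{j+1}$ and gives $\omega_j\le2\omega_{j+1}+\sqrt{\tau_j}$. Induction in both directions proves the claim. Hence

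$$|\langle u_i,E_ju_j\rangle|\le4^{|i-j|}\tau_j.\tag{33}$$

Let $\ell_0=1$ and $\ell_{j+1}=\tau_j\ell_j/200$. Summing over the indices for which $u_i$ has been constructed, define

$$x_j=\sum_{i\ge j}\ell_iu_i,\qquad\psi_j=50\ell_j^2,\qquad v_{j+1}=-x_{j+1}+\ell_jE_ju_j.$$

Then $0.99\ell_j\le\|x_j\|\le1.01\ell_j$ and $x_j+B_js_j+v_{j+1}=0$. For $j\ge1$, (31) and (33) give

$$\langle v_j,u_j\rangle\ge98\ell_j,\qquad|\langle v_j,u_i\rangle|\le202\cdot4^{|i-j+1|}\ell_j.$$

Write differences of the points $x_i$ as sums of steps. If $x=0$, or if $x=x_i$ with $i>j$, then

$$\langle v_j,x_j-x\rangle\ge\Big(98-808\sum_{l\ge1}50^{-l}\Big)\ell_j^2>\psi_j.$$

If $i<j$, then

$$\langle v_j,x_i-x_j\rangle\le1.01\sum_{l=i}^{j-1}50^{-(j-1-l)}\ell_l^2\le2\ell_i^2.$$

Thus, for all $j\ge1$ and $i\ne j$,

$$\psi_j+\langle v_j,x_i-x_j\rangle<\psi_i,\qquad\psi_j-\langle v_j,x_j\rangle<0.\tag{34}$$

In case (b), let

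$$\psi(x)=\max\Big\{0,\ \sup_{j\ge1}\big(\psi_j+\langle v_j,x-x_j\rangle\big)\Big\}.$$

This function is finite because the $v_j$ are bounded. By (34), $v_j\in\partial\psi(x_j)$ and $0\in\partial\psi(0)$. Since each subproblem has a unique solution, the $x_j$ are the BFGS iterates, and $\bar x=0$. Finally, $\|x_{j+1}\|/\|x_j\|\ge\tau_j/300\ge\gamma_j$ for large $j$.

In case (a), take a unit vector $z\perp Z$ with $B_0z=z$. For $R>0$ put

$$p=Rz,\qquad\hat x_j=x_j-(\psi_j/R)z,\qquad\mathcal C=\operatorname{conv}\{0,\hat x_0,\dots,\hat x_k\}.$$

Let $\hat B_j$ be the BFGS matrices produced by the steps $\hat s_j=\hat x_{j+1}-\hat x_j$, and let $\hat v_{j+1}=p-\hat x_j-\hat B_j\hat s_j$. As $R\to\infty$ we have $\hat v_j-p\to v_j$. Therefore, for $i\ne j$,

$$\langle\hat v_j,\hat x_i-\hat x_j\rangle\to\psi_j-\psi_i+\langle v_j,x_i-x_j\rangle<0.$$

The second inequality in (34) gives the same conclusion for the vertex $0$. So for large $R$ the vector $\hat v_j$ is normal to $\mathcal C$ at $\hat x_j$, and the $\hat x_j$ are the BFGS iterates.

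The solution is $0$, because $\langle p,\hat x_j\rangle<0$ for all $j$. Hence $\Delta_j=\frac12\|\hat x_j\|^2+50\ell_j^2$, and for large $R$

$$\Delta_k/\Delta_0\ge\tfrac{50}{51}\big(\Lambda_k/(600k)\big)^{2k}.\qquad\square$$

The exponent in Theorem 3 is also exact, in its dependence on both $k$ and $n$.

**Theorem 5 (sharpness without constraints).** *For every $n\ge2$ there are a positive definite $B_0$ and a point $x_0\in\mathbb R^n$ such that, for $g(x)=\frac12\|x\|^2$ and $\psi=0$, both line searches accept every unit step and*

$$\Delta_k\ge\exp\big(-k^2/(n-1)\big)\qquad\text{for all large }k.$$

**Proof.** Write $H=I+\epsilon Z$, and let the current step be $\ell v$, with $\|v\|=1$ and $\ell\ne0$. By (24) and (25), the next inverse matrix and the next step are

$$H_+=I+\epsilon\,\Pi_vZ\Pi_v,\qquad s_+=-\epsilon\ell\,w(Z,v,\epsilon).\tag{35}$$

Here $\Pi_v=I-vv^T$. The function $w$ is smooth near $\epsilon=0$ and satisfies $w(Z,v,0)=Zv$, because $q=1+O(\epsilon)$ and $\zeta=O(\epsilon^2)$. We first find a self-similar orbit of the limiting map $(Z,v)\mapsto(\Pi_vZ\Pi_v,\;Zv/\|Zv\|)$.

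Let $\nu=n-1$. For $0<\theta<1$, consider the linear operator on polynomials of degree at most $\nu$ defined by

$$z^j\mapsto(\theta^{-j}-1)z^{j-1}+(\theta^{j-\nu}-1)z^{j+1}.$$

Its matrix is nonnegative and irreducible. Its column sums, and hence its Perron root, lie between $2(\theta^{-\nu/2}-1)$ and $\theta^{-\nu}-1$. By continuity the Perron root equals $1$ for some $\theta$, and this $\theta$ satisfies $\theta^\nu\ge4/9$.

The corresponding eigenpolynomial $p$ has $\nu+1$ positive coefficients and satisfies

$$(1+z+z^2)p(z)=p(z/\theta)+\theta^{-\nu}z^2p(\theta z).$$

Let $R(z)=\theta^\nu p(z/\theta)/(zp(z))$. Then $zR(z)$ tends to $\theta^\nu$ at $0$ and to $1$ at $\infty$, and

$$\theta^{-\nu}R(z)+\frac1{\theta R(\theta z)}=z+1+\frac1z.\tag{36}$$

Call a point $z$ of the upper half-plane *good* if $R(z)$ is finite and $\operatorname{Im}R(z)<0$. On each ray from the origin, all points near $0$ and near $\infty$ are good. By (36), if $|z|\le1$ and $\theta z$ is good, then $z$ is good. Likewise, if $|z|\ge1$ and $z$ is good, then $\theta z$ is good. So every point of the upper half-plane is good.

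It follows that the real rational function $R$ has only simple real poles, with positive residues summing to $1$. There are $m\le n$ of them. Hence

$$R(z)=u^T(zI-K)^{-1}u$$

for a diagonal matrix $K$ on $\mathbb R^m$ with distinct entries and a unit vector $u$ with positive coordinates.

Let $K_+=\Pi_uK\Pi_u$ and $\gamma=K[u]$. Splitting $Ku=\gamma u+\Pi_uKu$ and using the Schur complement formula gives

$$(Ku)^T(zI-K_+)^{-1}Ku=\frac{\gamma^2}z+z-\gamma-\frac1{R(z)}.$$

On the other hand, (36) at the point $z/\theta$ reads

$$\theta^{1-\nu}R(z/\theta)=\frac{\theta^2}z+z+\theta-\frac1{R(z)}.$$

Both left sides vanish at infinity. So $\gamma=-\theta$, and the two functions coincide:

$$(Ku)^T(zI-K_+)^{-1}Ku=\theta^{2-\nu}\,u^T(zI-\theta K)^{-1}u.$$

Comparing the $m$ poles and their residues, we find an orthogonal matrix $O$ with

$$K_+=\theta\,OKO^T,\qquad Ku/\|Ku\|=Ou.$$

Now consider the smooth map

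$$\Gamma(Z,v,\epsilon)=\Big(\theta^{-1}O^T\Pi_vZ\Pi_vO,\ \frac{O^Tw(Z,v,\epsilon)}{\|w(Z,v,\epsilon)\|},\ \theta\epsilon\Big),$$

defined for symmetric $Z$, unit vectors $v$ and real $\epsilon$ near its fixed point $(K,u,0)$. For $\epsilon\ne0$ it describes one BFGS iteration (35), followed by an orthogonal change of coordinates.

We use the stable manifold theorem [21, §5]. At a fixed point of a smooth map, not necessarily invertible, there is a local $C^1$ manifold whose orbits converge to the fixed point. It is tangent to the spectral subspace of the derivative for the eigenvalues of modulus less than $1$.

The coordinate functional $\epsilon$ is a left eigenvector of the derivative of $\Gamma$, with eigenvalue $\theta<1$. It therefore does not vanish on that subspace. So there are orbits converging to $(K,u,0)$ that start arbitrarily close to it with $\epsilon\ne0$.

Take such an orbit, starting at $(Z,v,\epsilon)$, and set $B_0=(I+\epsilon Z)^{-1}$ and $x_0=-B_0v$. By (35), $\|H_k-I\|\le\|\epsilon Z\|$ for all $k$, so all unit steps are accepted when $\epsilon$ is small. Moreover,

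$$\frac{\|s_{k+1}\|}{\|s_k\|}=|\epsilon|\,\theta^k\big(\|Ku\|+o(1)\big).$$

Since $\Delta_k=\frac12\|B_ks_k\|^2$, we obtain

$$\lim_{k\to\infty}\frac{\ln\Delta_k}{k^2}=\ln\theta\ge-\frac{\ln(9/4)}{n-1}>-\frac1{n-1}.$$

If $m<n$, extend $B_0$ by the identity and $x_0$ by zeros. $\square$

Two questions remain. First, we have assumed that $Df(\bar x)$ is positive definite, which is stronger than the strong subregularity used in [2]. We do not know which of our estimates survive under subregularity alone. Second, the polytope in Theorem 4(a) depends on $k$, and the function in Theorem 4(b) has infinitely many affine pieces. This leaves open the asymptotic rate for a fixed polyhedral variational inequality. We conjecture that, under the assumptions of Theorem 2 in $\mathbb R^n$, each such problem satisfies $\limsup_kk^{-2}\ln\Delta_k<0$, even without strict complementarity.
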